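\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fs}[1]{\mathsf{#1}}
\newcommand{\tk}{{\bullet}}
\newcommand{\Top}{\fs{top}}
\newcommand{\cmp}{\fs{cmp}}
\newcommand{\dif}{\fs{neq}}
\newcommand{\rnd}{\fs{round}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Strong Productivity by Relative Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rewrite specification of streams, or of other infinite structures, is
strongly productive if every maximal outermost-fair reduction of a ground
term of that type produces a constructor. For orthogonal stream specifications
this is ordinary productivity, which Zantema and Raffelsieper characterised by
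termination under the balanced outermost strategy. We remove both the
orthogonality and the strategy: for every finite many-sorted term rewrite
system, strong productivity is equivalent to relative termination, on
well-sorted terms, of an explicit extension of polynomial size. For weakly
orthogonal systems, sequential or not, a second transformation characterises
productivity by ordinary termination. Once a single non-trivial overlap is
allowed, strong productivity is $\Pi^1_1$-complete, so no computable
transformation reduces it to ordinary termination.
\end{abstract}

\section{Introduction}

A stream can be defined by a term rewrite system (TRS) in which $x:\sigma$
denotes the stream with first element $x$ and remainder $\sigma$. Such a
definition is \emph{productive} if rewriting delivers every element. The
following rules, with $\fs{not}(0)\to1$ and $\fs{not}(1)\to0$, define the
Thue--Morse stream and a stream $\fs{mix}$ that merges it with its own
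inverted output:
\begin{equation}\label{eq:mix}
\begin{array}{rcl@{\qquad}rcl}
\fs{morse}&\to&0:\fs{zip}(\fs{inv}(\fs{morse}),\fs{tail}(\fs{morse}))&
\fs{tail}(x:\sigma)&\to&\sigma\\
\fs{zip}(x:\sigma,\tau)&\to&x:\fs{zip}(\tau,\sigma)&
\fs{inv}(x:\sigma)&\to&\fs{not}(x):\fs{inv}(\sigma)\\
\fs{merge}(x:\sigma,\tau)&\to&x:\fs{merge}(\sigma,\tau)&
\fs{mix}&\to&\fs{merge}(\fs{inv}(\fs{mix}),\fs{morse})\\
\fs{merge}(\sigma,y:\tau)&\to&y:\fs{merge}(\sigma,\tau)
\end{array}
\end{equation}
The rules for $\fs{merge}$ overlap, and the stream obtained from $\fs{mix}$
depends on the order of evaluation. Still, a stream is obtained by every
reduction that does not neglect an outermost redex forever. This property is
called \emph{strong productivity} \cite{EGH09,Raf12}. For orthogonal systems
it coincides with productivity.

Zantema and Raffelsieper \cite{ZR09} proved that an orthogonal stream
specification $R$, in a certain format, is productive for all ground terms
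exactly when $R\cup\{x:\sigma\to\fs{overflow}\}$ has no infinite
\emph{balanced outermost} reduction. Such a reduction contracts only outermost
redexes, and every redex in it is eventually followed by a step at or above its
position. They could apply termination tools when there are no data rules and
no symbol has two stream arguments, and they asked for techniques for the
remaining cases.

In the presence of overlaps their criterion captures neither notion of
productivity. The rules $\fs c\to\fs c$ and $\fs c\to0:\fs c$ are productive,
although $\fs c\to\fs c\to\cdots$ is balanced outermost. On the other hand,
for
\[
\fs c\to0:\fs c,\qquad \fs f(\sigma)\to0:\fs c,\qquad
\fs f(x:\sigma)\to\fs f(\fs c)
\]
all outermost reductions are finite once the overflow rule is added. Yet the
outermost-fair cycle $\fs f(\fs c)\to\fs f(0:\fs c)\to\fs f(\fs c)$ produces
nothing.

Our main result, Theorem~\ref{thm:main}, characterises strong productivity for
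\emph{every} finite many-sorted TRS $R$. The rules may overlap, repeat
variables on the left, and have defined symbols in their patterns, and they
need not be exhaustive. We keep $R$ and add rules by which a rewrite step may
emit a token $\tk$. Tokens travel towards the root, and pass a symbol only
after each of its rules has been seen not to apply. A few rules $T$ remove a
token at the root, provided no output has appeared there. We show that $R$ is
strongly productive if and only if no well-sorted reduction uses $T$
infinitely often. This is a relative termination problem, and it involves no
strategy.

Two further results concern ordinary termination. For weakly orthogonal systems
it suffices (Theorem~\ref{thm:plain}); this covers all specifications of
\cite{ZR09}, and non-sequential ones too. It no longer suffices for strong
productivity if one pair of overlapping rules is admitted in the format of
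\cite{ZR09} (Theorem~\ref{thm:hard}). We also give a numerical criterion for
left-linear constructor systems, which proves \eqref{eq:mix} strongly
productive.

The closest earlier work uses context-sensitive termination, starting with the
sufficient criterion of \cite{ZR10}. Endrullis and Hendriks \cite{EH11} gave a
complete transformation for strongly sequential orthogonal constructor systems.
(Their notion of productivity includes a finiteness condition on inductive data,
which we do not consider.) For overlapping systems, Raffelsieper \cite{Raf12}
gave a sufficient criterion for strong productivity, and Lucas \cite{Luc15} one
for productivity. Both fail on \eqref{eq:mix}: they must allow rewriting in the
arguments of $\fs{merge}$ and $\fs{inv}$, so $\fs{mix}$ unfolds forever. We know
of no earlier explicit complete transformation for all orthogonal systems, or
for overlapping ones.

Several of our ingredients are known. Passing tokens to a top symbol is the
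method of Giesl and Middeldorp \cite{GM99}, and patterns recognising non-redexes
are used for outermost termination in \cite{RZ09}. Koprowski and Zantema
\cite{KZ05} express fairness by relative termination. There, and in
\cite{LM08}, fairness is attached to rules, whereas we have a requirement for
every position of an unboundedly growing term. Endrullis, Grabmayer and Hendriks
\cite{EGH09} proved strong productivity of a single term $\Pi^1_1$-complete,
starting from the $\Pi^1_1$-completeness of relative top termination
\cite{EGZ09}. The completeness results of \cite{EGZ09} imply on general grounds
that computable reductions in our direction exist. Our contribution is to give
direct ones, which retain the structure of the rules and involve no coding of
machines.

\section{The Main Result}

We use standard notions of term rewriting \cite{Terese}. Signatures are
many-sorted, every sort has a ground term, and all terms and rules are
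well-sorted. A symbol is \emph{defined} if it is the root of a left-hand side,
and a \emph{constructor} otherwise.

\begin{definition}
A \emph{specification} $(\Sigma,R,s,C)$ consists of a finite signature $\Sigma$,
a finite TRS $R$ over $\Sigma$, a sort $s$, and a set $C$ of constructors with
result sort $s$.
\end{definition}

For streams, $s$ is the stream sort and $C=\{:\}$. To treat finite and infinite
reductions together, we allow idle transitions.

\begin{definition}
A \emph{run} is an infinite sequence $t_0,t_1,\ldots$ of ground terms in which
each transition is either idle or a rewrite step at a specified position. A
left-hand side $\ell$ \emph{starves} at position $q$ if, for all sufficiently
large $i$,
\begin{itemize}
\item $t_i|_q$ is an instance of $\ell$,
\item $t_i$ has no redex strictly above $q$, and
\item the transition from $t_i$ to $t_{i+1}$ is not a step at $q$.
\end{itemize}
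A run is \emph{fair} if no left-hand side starves at any position.

A specification is \emph{productive} if every ground term of sort $s$ rewrites
to a term with root in $C$. It is \emph{strongly productive} if every fair run
of sort $s$ contains a term with root in $C$.
\end{definition}

A run with finitely many steps is fair exactly if it ends in a normal form.
So, after deleting idle transitions, the fair runs are the maximal
outermost-fair reductions of \cite[Definition~4]{Raf12}. Because we quantify
over all ground terms, asking for the first element of a stream is the same as
asking for all elements; see \cite[Proposition~2]{ZR09} and
\cite[Proposition~7]{Raf12}.

We shall use three immediate consequences of the definition. Every tail of a
fair run is fair. Every run with infinitely many root steps is fair. Finally,
suppose that no term of a fair run has a redex strictly above a position $p$ of
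$t_0$. Then the subterms at $p$ form a run, the \emph{projection} on $p$. It is
fair, since starvation at $q$ in the projection is starvation at $p.q$ in the
whole run.

Recall that a TRS is \emph{weakly orthogonal} if it is left-linear and the two
terms of each critical pair are equal. Such systems are confluent \cite{Terese}.
Van Oostrom \cite{vO99} proved that in such a system a term having a normal form
starts no infinite reduction in which every outermost redex is eventually
eliminated. An outermost redex that is never eliminated starves in our sense, so
his theorem applies to fair runs. It gives the following.

\begin{proposition}\label{prop:wo}
A weakly orthogonal specification is productive if and only if it is strongly
productive.
\end{proposition}

\begin{proof}
Every ground term starts a fair run, obtained by repeatedly contracting all
outermost redexes. This gives the ``if'' direction.

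For the converse, add fresh symbols and the rules
$\fs{obs}(c(\vec x))\to\fs{done}$ for $c\in C$. No new overlap arises. Suppose
that the specification is productive and that $t_0,t_1,\ldots$ is a fair run of
sort $s$ with no root in $C$. Then $\fs{obs}(t_0),\fs{obs}(t_1),\ldots$ is a fair
run of the extended system, and its first term has the normal form $\fs{done}$.
By van Oostrom's theorem the run has finitely many steps. So it ends in a normal
form with root $\fs{obs}$, contradicting confluence.
\end{proof}

We turn to the transformation. The \emph{linearisation} $\bar\ell$ of a
left-hand side $\ell$ arises by giving all variable occurrences distinct names.
Let $p\ne\epsilon$ be a non-variable position of $\ell$, and let $g\in\Sigma$ be
a symbol of the right result sort that differs from the symbol of $\ell$ at $p$.
Form the most general linear term that agrees with $\ell$ at the proper prefixes
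of $p$ and has $g$ at $p$. Let $M(\ell)$ be the set of these terms, for all $p$
and $g$. Considering a minimal position of disagreement shows, for every ground
term $t$ with the same root as $\ell$, that
\begin{equation}\label{eq:M}
t\text{ is not an instance of }\bar\ell
\iff t\text{ is an instance of a member of }M(\ell).
\end{equation}

\begin{definition}\label{def:W}
For each sort add a unary symbol $\tk$ from that sort to itself. For each
$f\in\Sigma$ list the rules with root $f$ as $\ell_1\to r_1,\ldots,\ell_k\to r_k$,
where $k\ge0$ depends on $f$. Add symbols $f^0,\ldots,f^{k-1}$ of the same type as
$f$, and let $f^k(\vec t\,)$ abbreviate $\tk f(\vec t\,)$. The TRS $W$ consists of
$R$ and, for all $f$ and $1\le j\le k$, the rules
\begin{align*}
\ell_j&\to\tk r_j, \tag{step}\\
f(\vec u)&\to f^0(\vec u) &&\text{where }f(\vec u)=\ell_j, \tag{skip}\\
f(\tk x_1,\ldots,\tk x_n)&\to f^0(x_1,\ldots,x_n), \tag{args}\\
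f^{j-1}(\vec m)&\to f^j(\vec m) &&\text{where }f(\vec m)\in M(\ell_j). \tag{test}
\end{align*}
The rule (args) is present also when $k=0$ or $n=0$.

If $R$ is not left-linear, $W$ contains \emph{comparison rules} as well. For each
sort of $\Sigma$ add a \emph{pair sort}, and binary symbols $\cmp$ and $\dif$ from
the former to the latter. Let $\bar\ell_j=f(\vec v)$, let $x,y$ be distinct
variables of $\bar\ell_j$ stemming from the same variable of $\ell_j$, and let
$\vec z$ list the other variables of $\bar\ell_j$. For each such choice of
$f,j,x,y$ add a new symbol $e$ and the rules
\[
f^{j-1}(\vec v)\to e(\cmp(x,y),\vec z),\qquad\quad
e(\dif(x,y),\vec z)\to f^j(\vec v).
\]
For each $g\in\Sigma$, each argument index $a$ of $g$, and each $h\in\Sigma$
different from $g$ but with the same result sort, add respectively
\begin{align*}
\cmp(g(\vec x),g(\vec y))&\to\fs{in}_{g,a}(\cmp(x_a,y_a),\vec x\,',\vec y\,'),
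 \tag{down}\\
\fs{in}_{g,a}(\dif(x_a,y_a),\vec x\,',\vec y\,')&\to\dif(g(\vec x),g(\vec y)),
 \tag{up}\\
\cmp(g(\vec x),h(\vec y))&\to\dif(g(\vec x),h(\vec y)). \tag{clash}
\end{align*}
Here $\fs{in}_{g,a}$ is new, and $\vec x\,',\vec y\,'$ are $\vec x,\vec y$ without
their $a$-th entries.

Finally, let $\Top$ be a unary symbol from $s$ to a new sort. The TRS $T$ consists
of the rules
\[
\Top(\tk f(\vec x))\to\Top(f(\vec x))
\qquad\text{for all }f\in\Sigma\setminus C\text{ with result sort }s.
\]
\end{definition}

Both systems have size polynomial in that of the specification. For instance,
the rules (args) and (test) for $\fs{merge}$ are
\begin{align*}
\fs{merge}(\tk\sigma,\tk\tau)&\to\fs{merge}^0(\sigma,\tau),\\
\fs{merge}^0(g(\vec x),\tau)&\to\fs{merge}^1(g(\vec x),\tau),\\
\fs{merge}^1(\sigma,g(\vec x))&\to\tk\,\fs{merge}(\sigma,g(\vec x)),
\end{align*}
where $g$ ranges over the stream symbols other than `$:$'. In general, the
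superscript counts the rules that have been seen not to apply. The arguments may
be rewritten between two tests, since fairness does not require all rules to fail
at the same moment. The rule (skip) reflects that fairness demands nothing below
a position that is a redex infinitely often.

As usual, $T$ \emph{terminates relative to} $W$ if no reduction in $T\cup W$
contains infinitely many $T$-steps.

\begin{theorem}\label{thm:main}
A specification $(\Sigma,R,s,C)$ is strongly productive if and only if $T$
terminates relative to $W$.
\end{theorem}

\section{Soundness}

Here we prove that relative termination implies strong productivity. The first
lemma says that a test succeeds whenever it should.

\begin{lemma}\label{lem:test}
If the ground $\Sigma$-term $f(\vec t\,)$ is not an instance of $\ell_j$, then
$f^{j-1}(\vec t\,)\to_W^*f^j(\vec t\,)$.
\end{lemma}

\begin{proof}
If $f(\vec t\,)$ is not an instance of $\bar\ell_j$, a rule (test) applies by
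\eqref{eq:M}. Otherwise $f(\vec t\,)=\bar\ell_j\theta$, with $x\theta\ne y\theta$
for two variables $x,y$ stemming from the same variable of $\ell_j$. In view of
the two rules for the corresponding symbol $e$, it suffices to show
$\cmp(u,v)\to_W^*\dif(u,v)$ for distinct ground $\Sigma$-terms $u,v$ of equal
sort. We use induction on $u$. If the roots differ, apply (clash). Otherwise
choose an argument in which $u$ and $v$ differ, and apply (down), the induction
hypothesis, and (up).
\end{proof}

Next we show that every fair run can send a token to the root.

\begin{lemma}\label{lem:token}
If $t_0,t_1,\ldots$ is a fair run, then $t_0\to_W^*\tk t_i$ for all sufficiently
large $i$.
\end{lemma}

\begin{proof}
It is enough to find one such $i$, since $R\subseteq W$ and the run can be
continued below $\tk$. We use induction on $t_0$, for all fair runs
simultaneously.

If some transition from $t_i$ to $t_{i+1}$ is a root step, then
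$t_0\to_R^*t_i\to_W\tk t_{i+1}$ by (step). So assume that there is no root step,
and write $t_i=f(\vec u_i)=f(u_{i,1},\ldots,u_{i,n})$.

We first show that $t_0\to_W^*f^0(\vec u_i)$ for some $i$. If some $t_i$ is a
redex, follow the run up to $t_i$ and apply (skip). Otherwise the projections on
the arguments are fair. By the induction hypothesis there is a common $i$ with
$u_{0,a}\to_W^*\tk u_{i,a}$ for all $a$, and then (args) applies.

Now suppose that $f^{j-1}(\vec u_i)$ has been reached, with $j\le k$. There is no
root step and $\ell_j$ does not starve at the root. Hence $t_{i'}$ is not an
instance of $\ell_j$ for some $i'\ge i$. Following the run inside the arguments
and using Lemma~\ref{lem:test}, we get
\[
f^{j-1}(\vec u_i)\to_R^*f^{j-1}(\vec u_{i'})\to_W^*f^j(\vec u_{i'}).
\]
After $k$ such stages we have reached $f^k(\vec u_{i''})=\tk t_{i''}$ for some
$i''$.
\end{proof}

\begin{proof}[Proof of soundness in Theorem~\ref{thm:main}]
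Suppose that $t_0,t_1,\ldots$ is a fair run of sort $s$ with no root in $C$. By
Lemma~\ref{lem:token}, for some $i$ we have
\[
\Top(t_0)\to_W^*\Top(\tk t_i)\to_T\Top(t_i).
\]
The tail starting at $t_i$ is again a fair run with no root in $C$. Repeating the
argument gives a reduction with infinitely many $T$-steps.
\end{proof}

\section{Completeness}

For the other direction we must recover a fair run from an arbitrary reduction
with infinitely many $T$-steps. Its first term may already contain tokens and
unfinished tests, and the rules of $R$ may copy them. We begin by eliminating the
comparison symbols.

A \emph{decorated term} is a ground term built from $\Sigma$, the tokens, and the
symbols $f^j$. Its \emph{erasure} $|u|$ is the $\Sigma$-term obtained by deleting
all tokens and superscripts. An \emph{abstract test} for $\ell_j$ replaces a
subterm $f^{j-1}(\vec u)$ by $f^j(\vec u)$, provided that $|f(\vec u)|$ is not an
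instance of $\ell_j$. An \emph{abstract step} is an abstract test or a step by
$R$, (step), (skip) or (args). By \eqref{eq:M}, every step by (test) on a decorated
term is an abstract test. Hence for left-linear $R$ the identity map satisfies the
next lemma.

\begin{lemma}\label{lem:rho}
There is a map $\rho$, from the ground terms over the signature of $W$ whose sort
belongs to $\Sigma$ to the decorated terms, with the following properties. It
commutes with the symbols of $\Sigma$, the tokens and the symbols $f^j$. If
$u\to_Wu'$, then $\rho(u')$ equals $\rho(u)$ or arises from it by one abstract
step.
\end{lemma}

\begin{proof}
A ground term $w$ of pair sort is a chain of symbols $\fs{in}_{g,a}$, nested in
their first arguments, that ends in $\cmp$ or $\dif$. Simultaneously with $\rho$
we define two components $\rho_1(w)$ and $\rho_2(w)$. Put
\[
\rho_i(\cmp(u_1,u_2))=\rho_i(\dif(u_1,u_2))=\rho(u_i).
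\]
Let $\rho_i(\fs{in}_{g,a}(w,\vec u_1,\vec u_2))$ be $g$ applied to the list
$\rho(\vec u_i)$ with $\rho_i(w)$ inserted in place $a$. For the symbol $e$
belonging to $f,j,x,y$, with $\bar\ell_j=f(\vec v)$, put
\[
\rho(e(w,\vec u))=
\begin{cases}
f^{j-1}(\vec v)\theta&\text{if the chain $w$ ends in $\cmp$,}\\
f^{j}(\vec v)\theta&\text{if the chain $w$ ends in $\dif$,}
\end{cases}
\]
where $x\theta=\rho_1(w)$, $y\theta=\rho_2(w)$ and $\vec z\theta=\rho(\vec u)$.
On the remaining symbols $\rho$ is a homomorphism.

Each clause uses each argument exactly once. So for every context $D$ whose hole
has a sort of $\Sigma$, there is a one-hole context $D'$ such that
$\rho(D[u])=D'[\rho(u)]$ for all $u$. A step by a rule other than a comparison rule
is therefore mapped to a step by the same rule, which is an abstract step.

The two rules for $e$ leave the image unchanged. So do (down) and (up), as they
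preserve both components and the last symbol of the chain. A step by (clash) takes
place at the end of the chain $w$ in some subterm $e(w,\vec u)$. It changes the
image of this subterm from $f^{j-1}(\vec v)\theta$ to $f^j(\vec v)\theta$. The terms
$x\theta$ and $y\theta$ have the same $\Sigma$-symbols along the path recorded by
the chain, and distinct $\Sigma$-symbols at its end. Thus $|x\theta|\ne|y\theta|$,
so $|\bar\ell_j\theta|$ is not an instance of $\ell_j$. The change is therefore an
abstract test.
\end{proof}

A \emph{decorated run} is an infinite sequence of decorated terms in which each
transition is idle, an abstract step, or a \emph{removal}, that is, a transition
from $\tk u$ to $u$. Erasing a decorated run gives a run of $R$. Steps by $R$ or
(step) become $R$-steps at the corresponding position, and all other transitions
become idle.

\begin{lemma}\label{lem:fair}
The erasure of a decorated run with infinitely many removals is fair.
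\end{lemma}

\begin{proof}
We show by induction on the length of $q$, for all such decorated runs
simultaneously, that no left-hand side starves at $q$ in the erasure. Suppose that
$\ell$ does. After dropping an initial segment, the three conditions for starvation
hold throughout.

Write each term of the decorated run as $\tk^b v$, where the root of $v$ is not a
token, and call $v$ its \emph{core}. No abstract step is applied at a token, so all
abstract steps take place within the core. Those applied at the root of the core
are called \emph{core steps}. Only core steps can increase $b$ or change the root
of the core.

The erased run has no root step. For $q=\epsilon$ this is the third condition for
starvation, and for $q\ne\epsilon$ it follows from the second. So no core step uses
$R$ or (step), and all erased terms have the same root $f$. The remaining core
steps move the pair consisting of $b$ and the root of the core along the cycle
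\[
(b,f),\ (b,f^0),\ (b,f^1),\ \ldots,\ (b,f^k)=(b+1,f).
\]
The first move is by (skip) or (args), and the move to $f^j$ for $j\ge1$ is an
abstract test for $\ell_j$. The removals decrease $b$ infinitely often, and
$b\ge0$. Hence the whole cycle is traversed infinitely often.

If $q=\epsilon$, then $\ell=\ell_j$ for some $j$, and some core step is an abstract
test for $\ell_j$. At that moment the erased term is not an instance of $\ell$, a
contradiction.

Let $q=a.q'$. No erased term is a redex, so no core step uses (skip). Consequently
infinitely many core steps use (args). Consider the $a$-th argument of the core. A
core step by (args) removes a token from its root, and an abstract step inside it is
an abstract step on it. Every other transition leaves it unchanged. These arguments
therefore form a decorated run with infinitely many removals. In its erasure $\ell$
starves at $q'$, contrary to the induction hypothesis.
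\end{proof}

\begin{proof}[Proof of completeness in Theorem~\ref{thm:main}]
Take a reduction in $T\cup W$ with infinitely many $T$-steps. By instantiating its
variables we may assume that it is ground. No symbol takes an argument of the result
sort of $\Top$. So its terms have the form $\Top(u_0),\Top(u_1),\ldots$, and all
$T$-steps are root steps.

By Lemma~\ref{lem:rho}, the sequence $\rho(u_0),\rho(u_1),\ldots$ is a decorated run
in which every $T$-step has become a removal. By Lemma~\ref{lem:fair}, its erasure is
a fair run of sort $s$. At each of the infinitely many $T$-steps the erased term has
its root outside $C$. A constructor at the root is never rewritten, so no term of this
run has its root in $C$. Hence the specification is not strongly productive.
\end{proof}

\section{Using Ordinary Termination and Interpretations}

For weakly orthogonal systems it is enough to follow one fair run from each term.
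We choose the run that repeatedly traverses the term from the leaves to the root,
contracting each redex it meets.

Let $R$ be left-linear, and number the rules for each $f$ as in
Definition~\ref{def:W}. Add a unary symbol $\rnd$ for each sort, and symbols
$f_0,\ldots,f_{k-1}$ of the same type as $f$. Let $f_k$ stand for $f$ itself. The TRS
$P$, again of polynomial size, consists of the rules
\begin{align*}
\rnd(f(x_1,\ldots,x_n))&\to f_0(\rnd(x_1),\ldots,\rnd(x_n))
 &&\text{for }f\in\Sigma,\\
f_{j-1}(\vec u)&\to r_j&&\text{for }f(\vec u)=\ell_j,\\
f_{j-1}(\vec m)&\to f_j(\vec m)&&\text{for }f(\vec m)\in M(\ell_j),\\
\Top(f(\vec x))&\to\Top(\rnd(f(\vec x)))
 &&\text{for }f\in\Sigma\setminus C\text{ of sort }s.
\end{align*}

\begin{theorem}\label{thm:plain}
For a left-linear specification, strong productivity implies termination of $P$, and
termination of $P$ implies productivity. A weakly orthogonal specification is
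productive if and only if $P$ terminates.
\end{theorem}

\begin{proof}
We interpret the symbols other than $\Top$ as operations on ground $\Sigma$-terms.
Each $f\in\Sigma$ denotes itself. The value of $f_j(\vec t\,)$ is the result of
contracting $f(\vec t\,)$ at the root with the first applicable rule of index greater
than $j$, or $f(\vec t\,)$ if there is none. The symbol $\rnd$ denotes the function
$\Phi$ for which $\Phi(f(t_1,\ldots,t_n))$ is the value of
$f_0(\Phi(t_1),\ldots,\Phi(t_n))$. The first three groups of rules preserve values.
They terminate by the lexicographic path order, for a precedence with
$\rnd>f_0>\cdots>f_{k-1}$ in which all new symbols exceed those of $\Sigma$.

We claim that $P$ fails to terminate exactly if there is a ground $\Sigma$-term $t$ of
sort $s$ such that no $\Phi^n(t)$ has its root in $C$. An infinite reduction, which we
may take to be ground, consists of terms $\Top(u)$ and uses the last group of rules
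infinitely often. At each such step the value of $u$ has its root outside $C$ and is
replaced by its image under $\Phi$. So the initial value is a suitable $t$. Conversely,
left-linearity and \eqref{eq:M} show that $f_j(\vec t\,)$ rewrites to its value for
all ground $\Sigma$-terms $\vec t$. By induction, $\rnd(t)\to_P^*\Phi(t)$. A term $t$ as
in the claim thus gives $\Top(t)\to_P^+\Top(\Phi(t))\to_P^+\cdots$.

We have $t\to_R^*\Phi(t)$: visit the positions of $t$, children before parents, and at
each apply the first matching rule, if any. By the claim, termination of $P$ implies
productivity.

Now concatenate these rounds for $t,\Phi(t),\ldots$, with an idle transition after
each. The resulting run is fair. Indeed, suppose that $\ell$ starves at $q$, and
consider a round that starts after starvation has begun. This round visits $q$ before
any position above it, finds a redex there, and contracts it, a contradiction. So
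strong productivity makes some term of this run, and hence some $\Phi^n(t)$, have its
root in $C$. By the claim, $P$ terminates.

The last assertion follows from Proposition~\ref{prop:wo}.
\end{proof}

The system $P$ can be handed to an unsorted termination prover without loss. Its only
overlaps are at the root, between rules of the third group, and they are trivial. For
locally confluent systems with only root overlaps, innermost termination implies
termination \cite{Gra95}. Moreover, innermost termination is preserved when sorts are
forgotten \cite{FGP11}. For $T$ and $W$, forgetting sorts only adds reductions and is
therefore sound, but we claim completeness only with sorts.

For an example beyond the strongly sequential systems, take Berry's well-known patterns
\[
\fs g(\sigma,0{:}\tau,1{:}\upsilon),\quad
\fs g(1{:}\sigma,\tau,0{:}\upsilon),\quad
\fs g(0{:}\sigma,1{:}\tau,\upsilon),\quad
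\fs g(0{:}\sigma,0{:}\tau,0{:}\upsilon),\quad
\fs g(1{:}\sigma,1{:}\tau,1{:}\upsilon)
\]
over the data $0,1$, each with right-hand side $\fs a$, and add
\[
\fs a\to0:\fs a,\quad\fs b\to1:\fs b,\quad
\fs c_1\to\fs g(\fs c_1,\fs a,\fs b),\quad
\fs c_2\to\fs g(\fs b,\fs c_2,\fs a),\quad
\fs c_3\to\fs g(\fs a,\fs b,\fs c_3).
\]
This system is orthogonal. Each stream constant produces an element and the patterns are
exhaustive, so it is productive and $P$ terminates. No argument of $\fs g$ can safely be
evaluated first, since starting with the $i$-th diverges on $\fs c_i$.

For arbitrary specifications, Theorem~\ref{thm:main} provides a complete proof method by
interpretations. A \emph{weakly monotone algebra} is a many-sorted algebra with relations
$>$ and $\gtrsim$ such that $>$ is well-founded, ${>}\cdot{\gtrsim}\subseteq{>}$, and all
operations are monotone for $\gtrsim$. By \cite{EWZ08}, root steps of one TRS terminate
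relative to another TRS exactly if some such algebra orients the first by $>$ and the
second by $\gtrsim$. All $T$-steps are root steps. So a specification is strongly
productive if and only if a weakly monotone algebra orients $T$ by $>$ and $W$ by
$\gtrsim$.

A simpler sufficient criterion is available for left-linear \emph{constructor systems},
in which defined symbols occur in left-hand sides only at the root. It rests on the
following observation.

\begin{lemma}\label{lem:cs}
In a left-linear constructor system, a fair run without root steps contains no term that
is a redex.
\end{lemma}

\begin{proof}
A non-root step in an instance of a left-hand side $\ell$ takes place at or below a
variable position of $\ell$. As $\ell$ is linear, the result is again an instance of
$\ell$. So $\ell$ would starve at the root.
\end{proof}

We now repeat the argument of Lemma~\ref{lem:token}, reading a token as the addition of
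$1$.

\begin{proposition}\label{prop:int}
Let $R$ be a left-linear constructor system, and let $C$ contain all constructors of sort
$s$. Suppose that the symbols are interpreted by weakly increasing functions on the
non-negative reals such that, for all values of the variables,
\begin{enumerate}
\item $[\ell]\ge[r]+1$ for every rule $\ell\to r$;
\item if $m$ is a linear term whose only defined symbol is its root, and $m$ is not a
redex, then increasing all its variables by $1$ increases $[m]$ by at least $1$.
\end{enumerate}
Then the specification is strongly productive.
\end{proposition}

\begin{proof}
Values do not increase along a run. We show by induction on $t_0$ that a fair run starting
with a defined root satisfies $[t_i]\le[t_0]-1$ for all large $i$. If there is a root step,
this follows from the first condition.

Otherwise no $t_i$ is a redex, by Lemma~\ref{lem:cs}. Obtain $m$ from $t_0$ by replacing the
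maximal proper subterms with defined root by distinct variables. Then $m$ is not a redex,
$t_i=m\theta_i$ for suitable substitutions $\theta_i$, and for each variable $x$ of $m$ the
projection $x\theta_0,x\theta_1,\ldots$ is fair. By the induction hypothesis,
$[x\theta_i]+1\le[x\theta_0]$ for all these $x$ and all large $i$. Monotonicity and the
second condition give $[t_i]+1\le[t_0]$.

A fair run in which all roots are defined would therefore reach negative values, which is
impossible.
\end{proof}

For the specification \eqref{eq:mix}, take $[0]=[1]=0$, $[\fs{morse}]=5$, $[\fs{mix}]=8$ and
\[
\begin{array}{lll}
[\fs{not}](x)=x+1,&[:](x,\sigma)=\sigma/4,&[\fs{tail}](\sigma)=4\sigma+1,\\[2pt]
[\fs{inv}](\sigma)=\sigma+2,\quad&[\fs{zip}](\sigma,\tau)=\sigma+\tau/4+2,\quad&
[\fs{merge}](\sigma,\tau)=\min(\sigma,\tau)+2.
\end{array}
\]
The right-hand sides for $\fs{morse}$ and $\fs{mix}$ have the values $57/16$ and $7$. The
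rules for $\fs{not}$ and $\fs{tail}$ decrease the value by $1$, and those for $\fs{inv}$,
$\fs{zip}$ and $\fs{merge}$ by at least $3/2$. The terms in the second condition are
$\fs{not}(x)$, $\fs{tail}(\sigma)$, $\fs{inv}(\sigma)$, $\fs{merge}(\sigma,\tau)$, and
$\fs{zip}(\sigma,p)$ for constructor terms $p$. They all satisfy it, so \eqref{eq:mix} is
strongly productive. The minimum is admissible because it grows when both arguments grow.
The usual interpretation method for context-sensitive termination would require strict
growth in each argument separately.

\section{Necessity of Relative Termination}

In the format of \cite{ZR09}, the data rules form a terminating orthogonal system, each
stream argument of a left-hand side is a variable or has the form $x:\sigma$, the stream
rules are exhaustive, and the whole system is orthogonal. We relax only the last condition.
The proof below uses McCarthy's ambiguity operator \cite{McC63} and the familiar connection
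between fairness and unbounded choice \cite{AO83}. In contrast to the single-term result of
\cite{EGH09}, all ground terms have to be controlled.

\begin{theorem}\label{thm:hard}
Strong productivity is $\Pi^1_1$-complete. This holds already for left-linear constructor
stream specifications that are in the format of \cite{ZR09} except for one pair of
overlapping rules. Hence no computable transformation reduces strong productivity of these
specifications to ordinary, innermost, outermost or context-sensitive termination of a finite
TRS.
\end{theorem}

\begin{proof}
Strong productivity is an arithmetical condition on all runs, so it is $\Pi^1_1$.

Code finite sequences of natural numbers bijectively by numbers: $0$ is the empty sequence,
and $\fs{ext}(w,n)=2^n(2w+1)$ extends $w$ by $n$. Let $A$ be a $\Pi^1_1$-complete set. By
Kleene's normal form theorem \cite{Rog67} there is a primitive recursive function $\chi$ such
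that each set $B_d=\{w\mid\chi(d,w)\ne0\}$ is closed under prefixes, and $d\in A$ if and only
if the tree $B_d$ has no infinite path.

As data rules take primitive recursive definitions of $\chi$ and $\fs{ext}$ over $0$ and
$\fs S$. They form a terminating orthogonal constructor system in which every ground term
reduces to a unique numeral, its \emph{value}. Given a numeral $d$, take the stream rules
\[
\begin{array}{rcl@{\qquad}rcl}
\fs{const}(x)&\to&x:\fs{const}(x)&
\fs{walk}(x)&\to&\fs{case}(\chi(d,x),x)\\
\fs{amb}(x:\sigma,\tau)&\to&x:\sigma&
\fs{case}(0,x)&\to&\fs{const}(0)\\
\fs{amb}(\sigma,y:\tau)&\to&y:\tau&
\fs{case}(\fs S(y),x)&\to&\fs{next}(x,\fs{pick}(0))\\
\fs{pick}(x)&\to&\fs{amb}(\fs{const}(x),\fs{pick}(\fs S(x)))&
\fs{next}(x,y:\sigma)&\to&\fs{walk}(\fs{ext}(x,y)).
\end{array}
\]
Only the two rules for $\fs{amb}$ overlap. We show that this specification is strongly
productive if and only if $d\in A$.

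For every numeral $n$ we have $\fs{pick}(0)\to^*n:\fs{const}(n)$. To see this, unfold until
$\fs{const}(n)$ appears, rewrite it, and apply the first rule for $\fs{amb}$ once and the
second $n$ times. An infinite path in $B_d$ thus gives a run from $\fs{walk}(0)$ whose root
cycles through $\fs{walk}$, $\fs{case}$ and $\fs{next}$ forever. This run has infinitely many
root steps, so it is fair, and strong productivity fails.

Now let $B_d$ have no infinite path. Call a ground stream term \emph{good} if every fair run
from it reaches the root `$:$'. Below, $u$ and $v$ are arbitrary ground data terms. By
Lemma~\ref{lem:cs}, a fair run without root steps contains no redex at the root, and so has
fair projections on its arguments. It follows that a fair run has a root step if it starts in
one of the following terms:
\begin{itemize}
\item $\fs{const}(u)$, $\fs{pick}(u)$ or $\fs{walk}(u)$, since these are redexes;
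\item $\fs{case}(v,u)$, since a fair run from $v$ reaches a numeral;
\item $\fs{amb}(t,t')$ or $\fs{next}(u,t)$ with $t$ good.
\end{itemize}
Inspecting the first root step shows in turn that $\fs{const}(u)$ is good, that
$\fs{amb}(t,t')$ is good whenever $t$ is, and that $\fs{pick}(u)$ is good.

Suppose that a fair run from $\fs{walk}(u)$ never reaches the root `$:$', and let $w$ be the
value of $u$. Its first root step leads to a term with root $\fs{case}$. The second cannot
yield the good term $\fs{const}(0)$. So $w\in B_d$, and the result is
$\fs{next}(u',\fs{pick}(0))$ with $u'$ of value $w$. As $\fs{pick}(0)$ is good, there is a
third root step. It yields $\fs{walk}(u'')$, where $u''$ has value $\fs{ext}(w,n)$ for some
$n$. Repeating this gives an infinite path in $B_d$, a contradiction. So every $\fs{walk}(u)$
is good. Consequently $\fs{next}(u,t)$ is good whenever $t$ is, and every $\fs{case}(v,u)$ is
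good. By structural induction, all ground stream terms are good.

Finally, each of the four termination properties concerns a relation in which the finitely
many successors of a term are computable. By K\"onig's lemma it says that for every term there
is a bound on the length of its reductions. So it is $\Pi^0_2$, and no $\Pi^1_1$-complete set
reduces to it.
\end{proof}

\section{Conclusions}

Strong productivity of any finite many-sorted TRS is a relative termination problem, obtained
by adding polynomially many rules to the system. For weakly orthogonal systems, productivity is
also an ordinary termination problem, with no assumption of sequentiality. Combined with the
theorem of \cite{ZR09}, this turns every balanced outermost termination problem arising from
their stream specifications into ordinary termination. Theorem~\ref{thm:hard} shows that
ordinary termination cannot serve for strong productivity in general.

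We have not characterised the existential notion of productivity for arbitrary overlapping
systems; for left-linear ones, termination of $P$ is a sufficient condition. Nor have we run
termination tools on the transformed systems. The treatment of \eqref{eq:mix} suggests that
interpretations involving minima are a good starting point for automation.

\end{document}
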